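# WHICH STRUCTURAL PROPERTIES SURVIVE DYNAMIC PROGRAMMING WITH A GIVEN SET OF MOVES?

Claude

*Autonomous unpublished manuscript*

Structural results for stochastic dynamic programs are usually proved by finding a closed convex cone of functions that the recursion preserves. We determine when such a cone exists for programs on an integer lattice with additive shocks, a given finite set of controlled moves, arbitrary action rewards, and no state constraints. Every nonvacuous preserved property implies one of four: a single-point inequality, separability, supermodularity in the moves, or weighted diagonal dominance. Each of the four is itself preserved. For connected inventory systems with linear holding and backlog costs and time-varying prices and demands, this gives an explicit dichotomy. Either all value functions are supermodular or diagonally dominant, or they can take any shape on a finite set of lattice points, up to translation, scale, and an affine term. The second case occurs as soon as one product is affected by three moves.

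*Subject classifications:* Dynamic programming: structure of value functions. Inventory/production: multi-item systems.

## 1. INTRODUCTION

To show that an optimal policy has thresholds or monotone switching curves, one usually writes down inequalities for the value function and tries to carry them through the recursion, adding more inequalities until the induction closes. The method works for two interacting queues (Hajek 1984) and for queues in a cycle or in series (Weber and Stidham 1987). It often stalls on models that are only slightly larger, a difficulty recorded in the title of Koole (2012), "Two is easy, three is hard." When it stalls, the analyst does not know whether the right inequalities have been overlooked or do not exist.

Smith and McCardle (2002) make it possible to ask this precisely. They identify closed convex cone (C3) properties as the natural objects of such an induction and give sufficient conditions for one to be preserved. We take up the converse question: given the moves available to the decision maker, which C3 properties can be preserved at all?

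We describe the model and three examples in §2. States lie on an integer lattice, moves and shocks are added to the state, and there are no state constraints. In §3 we present four types of properties that the recursion preserves. The main result, Proposition 2 in §4, is that for every finite set of moves, every nonvacuous C3 property preserved under all action rewards and shocks implies a property of one of these types. In §5 we turn to connected inventory systems with linear holding and backlog costs and show that the absence of such a property is more than a failure of technique. With time-varying prices and demands, the optimal policy can then follow any pattern on a finite set of lattice points. In §6 we prove a related impossibility result for divisible moves.

The positive side of this theory is well developed. Supermodularity in the directions of the moves is the basis of Weber and Stidham (1987), Veatch and Wein (1992), and Glasserman and Yao (1994). Its forms include multimodularity (Hajek 1985, Altman et al. 2000) and $L^\natural$-convexity (Zipkin 2008). Koole (2006) and Chen and Li (2021) give surveys, and Vercraene et al. (2018) give sufficient conditions for general event operators. With unit weights, our diagonal dominance inequalities are instances of the parallelogram inequality of Tamura and Tsurumi (2021). One-dimensional versions arise in batch ordering (Huh and Janakiraman 2012). What is new here, to our knowledge, is that the list is exhaustive.

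Results of a similar spirit exist in other settings. Danilov and Koshevoy (2004) relate classes of discrete convex sets to unimodular systems, whereas we assume no convexity. Kolmogorov and Živný (2013) and Thapper and Živný (2016) prove dichotomies for classes of cost functions on finite domains, and we borrow from that literature the idea of asking which two-point sets can be sets of optimizers. Their constructions use any number of auxiliary variables, while a dynamic program has only its given state and moves. Boldrin and Montrucchio (1986) obtain arbitrary smooth policies by designing the reward function. In §5 the holding and backlog costs are fixed in advance.

## 2. EXAMPLE APPLICATIONS

Let $D$ be a finite nonempty set of nonzero vectors in $\mathbb Z^n$, called *moves*, no two of them opposite. Write $\pm D=D\cup(-D)$, and let $L$ be the lattice of integer combinations of the moves. With $k$ periods to go, the value function is

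$$v_k(x)=h_k(x)+\max_{a\in A_k}\{c_k(a)+\delta\,\mathrm E[v_{k-1}(x+a-\tilde z_k)]\},\qquad v_0\equiv 0. \tag{1}$$

Here $\delta>0$, the shocks $\tilde z_k$ are independent with finite support, and any two actions in the finite set $A_k\subset L$ differ by an element of $\pm D$. The action rewards $c_k(a)$ are arbitrary real numbers. Only differences of actions matter, so we may reverse the sign of any move.

A *cycle* is a minimal linearly dependent set $C\subseteq D$. We can choose signs so that

$$\sum_{d\in C}q_d\,d=0 \tag{2}$$

for positive integers $q_d$ with no common factor. The cycle is then *oriented*. We call $D$ *irreducible* if it has at least two moves and every two moves lie on a common cycle. We write $\mathbf 1_i$ for the $i$th unit vector.

### 2.1. Serial Line

Material passes through $n\ge3$ buffers, with moves $\mathbf 1_1,\ \mathbf 1_2-\mathbf 1_1,\dots,\mathbf 1_n-\mathbf 1_{n-1},\ -\mathbf 1_n$. These form a cycle. A second supplier who delivers directly to buffer 2 adds the move $\mathbf 1_2$. The enlarged set is irreducible but is not a cycle.

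### 2.2. Batch Ordering

A single product is bought or sold in batches, and $D$ is the set of batch sizes. Two sizes form a cycle. Three or more form an irreducible set that is not a cycle.

### 2.3. Assembly and Bundling

In the assemble-to-order M-system, two components are replenished separately and sold separately or together. The moves $\mathbf 1_1,\mathbf 1_2,-\mathbf 1_1-\mathbf 1_2$ form a cycle. In the W-system, a common component is sold with either of two others. The moves $\mathbf 1_1,\mathbf 1_2,\mathbf 1_3,-\mathbf 1_1-\mathbf 1_2,-\mathbf 1_1-\mathbf 1_3$ form an irreducible set that is not a cycle. If three products are bought only in pairs, the moves $\mathbf 1_1+\mathbf 1_2,\ \mathbf 1_2+\mathbf 1_3,\ \mathbf 1_1+\mathbf 1_3$ are linearly independent.

**Table 1.** Value functions under linear holding and backlog costs. "Arbitrary" is meant in the sense of Proposition 4(b).

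| Model | Moves | Value functions |
|---|---|---|
| Serial line | cycle | multimodular |
| Serial line with a second supplier | irreducible, not a cycle | arbitrary |
| Two batch sizes | cycle | multimodular |
| Three batch sizes | irreducible, not a cycle | arbitrary |
| M-system | cycle | multimodular |
| W-system | irreducible, not a cycle | arbitrary |
| Three products bought in pairs | independent | diagonally dominant |

## 3. STABLE PROPERTIES

### 3.1. Definitions

In this section and the next, states and shocks lie in $L$. We identify a property $P$ with the set of functions $f:L\to\mathbb R$ that satisfy it. It is a *C3 property* if this set is a convex cone closed under pointwise convergence, and it is *vacuous* if it contains every function. Let

$$\Delta_uf(x)=f(x+u)-f(x),\qquad T_{d,c}f(x)=\max\{f(x),\,c+f(x+d)\}.$$

We will often use the identities $\Delta_{u+w}f(x)=\Delta_uf(x)+\Delta_wf(x+u)$ and $\Delta_{-u}f(x)=-\Delta_uf(x-u)$.

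**DEFINITION 1.** A C3 property is *stable* for $D$ if it contains the constants, is invariant under translations by $L$, and is preserved by $T_{d,c}$ for all $d\in D$ and $c\in\mathbb R$.

Stability is necessary if a C3 property is to pass from the rewards $h_k$ to the values $v_k$ in every model (1). To see this, consider two-period models with $v_1=f$ and $h_2=0$. A stable property is also preserved by $T_{-d,c}$, because $T_{-d,c}f(x)=c+T_{d,-c}f(x-d)$.

### 3.2. Four Types of Properties

Each of the following conditions is imposed at every state.

1. *Single-point inequality.* For a fixed probability distribution $\pi$ with finite support in $L\setminus\{0\}$,
$$f(x)\le\sum_y\pi(y)f(x+y).$$
The term is Smith and McCardle's. Monotonicity and convexity along a direction are examples. No function with a unique maximizer satisfies such an inequality.

2. *Separability.* The moves split into two nonempty sets whose lattices satisfy $L=L'\oplus L''$, and $\Delta_u\Delta_wf=0$ for all $u\in L'$ and $w\in L''$.

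3. *Supermodularity in the moves.* There are at least two moves, signs are chosen so that $D$ is linearly independent or an oriented cycle, and
$$\Delta_d\Delta_ef\ge0\quad\text{for all distinct }d,e\in D.$$
For a cycle we call this *multimodularity*. Hajek's definition, stated for costs, corresponds to $q_d\equiv1$.

4. *Diagonal dominance.* Fix weights $m_d\in\{1,2,\dots,\infty\}$, not all infinite, with $m_d=\infty$ whenever $d$ lies on a cycle. Let $B=\{\sum_dt_d\,d: t_d\in\mathbb Z,\ |t_d|\le m_d\}$. The requirement is
$$\Delta_u\Delta_df\le0\quad\text{whenever }u\in B,\ d\in\pm D,\ u+d\notin B.$$

In type 4, a move of finite weight lies on no cycle, so its coefficient in any $u\in L$ is unique. Thus, for $u\in B$, the condition $u+d\notin B$ says that the coefficient of $d$ in $u$ is $m_d$. The inequality says that making move $d$ another $m_d$ times cannot raise its marginal value, even if every other move $e$ is made or reversed up to $m_e$ times.

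**PROPOSITION 1.** *Each property of types 1–4 is stable and nonvacuous. If every $h_k$ in (1) satisfies it, so does every $v_k$.*

**PROOF.** A translate of the function that equals one at the origin and zero elsewhere violates the property. Each property is a translation-invariant closed convex cone containing the constants. It therefore suffices to show that $g(x)=\max_{a\in A_k}\{c(a)+f(x+a)\}$ inherits it from $f$. For type 1, use the action optimal at $x$ at every state $x+y$.

Types 2–4 are systems of inequalities $\Delta_u\Delta_wf\le0$. We claim that for each such pair $(u,w)$ and each $e\in\pm D$,

$$\Delta_{u+e}\Delta_wf\le0\quad\text{or}\quad\Delta_u\Delta_{w+e}f\le0. \tag{3}$$

For type 2, the first alternative holds if $e\in L'$ and the second if $e\in L''$. For type 3, $u$ and $-w$ are distinct moves. If $e\in D$, the second holds when $e=-w$ and the first holds otherwise. The case $-e\in D$ is symmetric. For type 4, $u\in B$, $w\in\pm D$, and $u+w\notin B$. The second holds if $e=-w$ or $u+e\notin B$. Otherwise $u+e\in B$ and $u+e+w\notin B$, so the first holds.

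Now let $a$ be optimal at $x$ and $a+e$ optimal at $x+u+w$. Apply (3), which also holds for $e=0$, at the point $x+a$. It shows that using one of these actions at $x+u$ and the other at $x+w$ earns at least $g(x)+g(x+u+w)$. Hence $\Delta_u\Delta_wg\le0$. □

## 4. CHARACTERIZING STABLE PROPERTIES

### 4.1. The Main Result

A C3 property may be defined by infinitely many inequalities, each involving any finite number of states. Stability nevertheless forces it into one of the four types.

**PROPOSITION 2.** *For every finite set of moves $D$, every nonvacuous stable property implies a property of type 1, 2, 3, or 4.*

The proof is in the appendix. If no single-point inequality holds, we can build sharply peaked functions within the cone. We then study the set $U$ of vectors $u$ for which a limit of functions in the cone has exactly the two maximizers $0$ and $u$. Each step out of $U$ yields an inequality satisfied by the whole cone. Moreover, $U$ obeys a rule for completing parallelograms, and this rule leaves only the listed possibilities.

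For irreducible systems the conclusion is particularly simple.

**PROPOSITION 3.** *Let $D$ be irreducible, and let $P$ be a stable property satisfied by some function with a unique maximizer.*

*(a) If $D$ is not a cycle, $P$ is vacuous.*

*(b) If $D$ is a cycle, $P$ is vacuous or implies multimodularity.*

**PROOF.** The unique maximizer excludes type 1. Type 2 is excluded because a cycle cannot meet both summands of a direct sum. Type 4 is excluded because every move lies on a cycle. Type 3 then requires $D$ to be a cycle. □

Multimodularity meets the hypothesis, since the multimodular function $f(\sum_dt_d\,d)=-\sum_{d,e}|t_d/q_d-t_e/q_e|$ is maximized only at the origin. For a cycle, it is therefore the largest nonvacuous stable property that allows a unique maximizer.

Type 1 does not hide properties such as "increasing and concave" from the analysis. Suppose some member of a stable $P$ has a unique maximizer after a linear function is added. For linear $\lambda$ we have $T_{d,c}(f+\lambda)=\lambda+T_{d,c+\lambda(d)}f$. The closure of $P$ plus the linear functions is thus stable, and it implies no single-point inequality. So either $P$ implies a property of type 2–4, or every function is a limit of members of $P$ plus linear terms.

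### 4.2. Example Applications

The serial line, two batch sizes, and the M-system fall under Proposition 3(b). A nonvacuous stable property that allows a unique maximizer must include all the multimodularity inequalities. The line with a second supplier, three batch sizes, and the W-system fall under Proposition 3(a). For these models no such property exists, however many inequalities are added.

## 5. CHARACTERIZING VALUE FUNCTIONS FOR INVENTORY SYSTEMS

### 5.1. A Dichotomy

Proposition 2 leaves open the possibility that value functions have some structure that is not a cone property, such as unimodality or single crossing. We now address this for the standard inventory costs. Let the state range over $\mathbb Z^n$, let the demands $\tilde z_k$ be nonnegative integer vectors, and in every period let $h_k$ be

$$h(x)=-\sum_{i=1}^n(\alpha_ix_i^++\beta_ix_i^-),\qquad\alpha_i,\beta_i>0.$$

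We fix $D$, $h$, and $\delta$. An *instance* specifies the horizon, action sets, action rewards, and demand distributions, which may vary by period.

A move $d$ *affects* product $i$ if $d_i\ne0$. The system is *connected* if $D$ cannot be split into two nonempty sets that affect disjoint sets of products. Consider two conditions.

(S) The signs of the moves can be chosen so that each product is raised by at most one move and lowered by at most one.

(W) The moves are linearly independent, each product is affected by at most two of them, and there are positive integers $m_d$ such that $m_d|d_i|=m_e|e_i|$ whenever $d$ and $e$ both affect product $i$.

**PROPOSITION 4.** *Consider a connected system with at least two moves.*

*(a) Under (S), every value function of every instance is supermodular in the moves. Under (W), every one is diagonally dominant with weights $m_d$.*

*(b) Suppose neither condition holds, and let $F\subset L$ be finite. For every $\varphi:F\to\mathbb R$, there are an instance with some horizon $K$, a state $p$, a number $\varepsilon>0$, and an affine function $\lambda$ such that*
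$$v_K(p+x)=\varepsilon\varphi(x)+\lambda(x)\quad\text{for all }x\in F.$$
*Furthermore, for every $d\in D$ and $R\subseteq F$, there are a state $p$ and an instance whose first decision is between $0$ and $d$, in which $d$ is the unique optimal action on $p+R$ and $0$ is the unique optimal action on $p+(F\setminus R)$. Only action sets of the forms $\{0\}$ and $\{0,e\}$, $e\in D$, are needed.*

Both conditions fail whenever some product is affected by three moves.

The proof is in the appendix. Proposition 2 shows that $\varphi$ can be computed from $h$ by a tree of averages and maximizations. The recursion (1), however, carries only one function from each period to the next. We overcome this by storing the branches of the tree in distant regions of the state space and choosing prices so that each decision is in doubt in only one of these regions.

### 5.2. Example Applications

The three cycles of §2 satisfy (S). By (2), $\Delta_dv_k$ is nonincreasing along $q_d\,d$, so move $d$ is governed by a threshold on each progression with that step. The lattice-dependent policies that Nadar et al. (2014) establish for generalized M-systems have a similar form. The products bought in pairs violate (S) but satisfy (W) with unit weights, so thresholds are optimal there too.

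Each of the other three models has a product affected by three moves. For instance, with one product and batch sizes 1, 2, and 3, some instance makes it optimal to order one unit at level $p+x$, for $1\le x\le1000$, exactly when $x$ is prime.

The construction uses time-varying data. It does not decide whether threshold policies are optimal in the stationary lost-sales systems for which Nadar et al. (2016) report numerical evidence.

## 6. DIVISIBLE MOVES

When moves can be made in fractional amounts, concavity is always preserved. The natural question is then whether any two directions can be shown to be complements or substitutes. Here $D$ is a finite set of pairwise nonparallel vectors spanning $\mathbb R^n$. Cycles and irreducibility are defined by linear dependence as before.

**PROPOSITION 5.** *Suppose $n\ge3$ and $D$ is irreducible but not a cycle. Let $P$ be a translation-invariant convex cone of continuous functions on $\mathbb R^n$ that contains a function with a unique maximizer. Suppose $P$ is preserved by*
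$$f\mapsto\max_{0\le t\le\kappa}f(\,\cdot+td)\qquad\text{for all }d\in D\text{ and }\kappa>0.$$
*Then, for any linearly independent $u,w\in\mathbb R^n$, the difference $\Delta_u\Delta_wf(0)$ takes both signs as $f$ ranges over $P$.*

The proof is in the appendix. The proposition applies to the divisible versions of the W-system and the line with a second supplier, so no linear change of variables makes such a cone supermodular in these models.

Cycles and the case $n=2$ must be excluded. For a cycle, supermodularity of $f(\sum_dt_d\,d)$ in $t$ is preserved (Topkis 1998). For $n=2$, we can choose coordinates and signs that make every move nonnegative, and concavity and supermodularity are then preserved together (Chen et al. 2013).

## 7. SUMMARY

For lattice dynamic programs with additive shocks and no state constraints, the linear dependencies among the moves determine what a cone induction valid for all action rewards and shocks can establish. Every nonvacuous stable property implies a single-point inequality, separability, supermodularity in the moves, or diagonal dominance. In an irreducible system, a nonvacuous stable property that allows a unique best state exists only when the moves form one cycle. For connected inventory systems with linear holding and backlog costs and time-varying data, these are the limits of the models themselves: outside conditions (S) and (W), every finite pattern of decisions about a move is optimal in some instance.

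## APPENDIX

### PROOF OF PROPOSITION 2

Let $P$ be stable and imply no single-point inequality. We show that $P$ is vacuous or implies a property of type 2, 3, or 4.

Let $\bar P$ be the closure of $P$ under pointwise convergence among functions $L\to[-\infty,\infty)$. By continuity, $\bar P$ is closed under sums, positive multiples, translations, and the operators $T_{d,c}$ for $d\in\pm D$. Its real-valued members belong to $P$.

Let $\iota_S$ equal $0$ on $S$ and $-\infty$ elsewhere, and call $S$ *attainable* if $\iota_S\in\bar P$. Attainable sets are closed under translations, countable intersections, and increasing unions. They are also closed under $S\mapsto S+\{0,d\}$ for $d\in\pm D$, by applying $T_{-d,0}$. If $f\in\bar P$ has a finite maximum, its set of maximizers is attainable, as we see by letting $t\to\infty$ in $t(f-\max f)$.

**LEMMA 1.** *The set $\{0\}$ is attainable, and $P$ contains all linear functions.*

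**PROOF.** For a finite nonempty $F\subset L\setminus\{0\}$, consider the convex cone of vectors $(f(y)-f(0))_{y\in F}$ with $f\in P$. If it missed the open negative orthant, separation would give a distribution $\pi$ on $F$ with $f(0)\le\sum_y\pi(y)f(y)$ for all $f\in P$. By translation invariance this would be a single-point inequality. Hence, for finite sets $F_j$ increasing to $L\setminus\{0\}$, there are $f_j\in P$ with $f_j(0)=0$ and $f_j\le-j$ on $F_j$. These converge to $\iota_{\{0\}}$.

For linear $\lambda$ we have $T_{-d,\lambda(d)}(\lambda+\iota_S)=\lambda+\iota_{S+\{0,d\}}$. Starting from $S=\{0\}$ and letting $S$ increase to $L$ gives $\lambda\in P$. □

Define
$$U=\{u\in L:\{0,u\}\text{ is attainable}\}.$$
Then $U=-U$, and $U$ contains $0$ and $\pm D$.

**LEMMA 2.** *Suppose $u\in U$, $d\in\pm D$, and $u+d\notin U$. Then $\Delta_u\Delta_df\le0$ for all $f\in P$, and every attainable set containing $0$ and $u+d$ contains $u$ and $d$.*

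**PROOF.** Note that $u\ne0$ and $u\ne-d$. Suppose some $f\in P$ has $f(0)+f(u+d)>f(u)+f(d)$. Define $\sigma$ and $\tau$ by
$$\sigma+\tau=f(0)-f(u+d),\qquad\sigma-\tau=f(d)-f(u).$$
Take a linear $\lambda$ with $\lambda(u)=\sigma$, and put $g=T_{-d,\tau}(\lambda+\iota_{\{0,u\}})\in\bar P$. This function has values $0,\sigma,\tau,\sigma+\tau$ at $0,u,d,u+d$ and is $-\infty$ elsewhere. (If $u=d$, then $\sigma=\tau$.)

The function $f+g$ has equal values at $0$ and $u+d$, and equal but smaller values at $u$ and $d$. So $\{0,u+d\}$ is attainable, a contradiction. Thus $f(0)+f(u+d)\le f(u)+f(d)$ on $P$, and hence on $\bar P$. Translation gives the first claim, and taking $f=\iota_S$ gives the second. □

The next rule resembles two-neighbor bootstrap percolation, in which connected closed sets are boxes (Aizenman and Lebowitz 1988). The exception at the origin is what makes supermodularity possible.

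**LEMMA 3.** *Let $w\in L\setminus\{0\}$, and let $d,e\in\pm D$ be distinct. If $w+d$ and $w+e$ belong to $U$, so does $w+d+e$.*

**PROOF.** Suppose not. The set $\{0,w+d\}+\{0,e\}=\{0,e,w+d,w+d+e\}$ is attainable. By Lemma 2 with $u=w+e$, it contains $d$. Since $d$ differs from $0$, $e$, and $w+d$, we have $w+d+e=d\in U$, a contradiction. □

By a *basis* we mean a set of moves forming a basis of the real span of $D$. A *coordinate* is a nonzero multiple $\ell$ of a coordinate functional of some basis, scaled to be integer valued on $L$. A *half-space* is a set $\{x\in L:\ell(x)\ge s\}$, where $\ell$ is a coordinate and $s$ is an integer.

**LEMMA 4.** *Every half-space is attainable. If $U=L$, so is the union of any two half-spaces.*

**PROOF.** Let $S_\ell$ consist of the nonnegative integer combinations of those $d\in\pm D$ with $\ell(d)\ge0$. Put
$$Z_N=\Big\{\sum_{d\in D}t_d\,d:t_d\in\mathbb Z,\ |t_d|\le N\Big\},\qquad p_\ell=\sum_{d\in\pm D,\ \ell(d)>0}d.$$
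The attainable sets $Z_N+Np_\ell$ increase to $S_\ell$, so $S_\ell$ is attainable. If $U=L$, the sets $Z_N+\{y+Np_\ell,\ y'+Np_{\ell'}\}$ are attainable and increase to $(y+S_\ell)\cup(y'+S_{\ell'})$. By the distributive law, both claims follow if every half-space $H=\{\ell\ge s\}$ is an intersection of translates of $S_\ell$.

Let $b_1,\dots,b_r$ be the basis defining $\ell$, with $\ell(b_1)>0$ and $\ell(b_j)=0$ for $j>1$. It generates a sublattice $L_0$ of finite index in $L$. The image of $S_\ell$ in the finite group $L/L_0$ is closed under addition and contains generators, so it is the whole group. Every $x\in L$ can therefore be written as $y+\sum_jt_jb_j$, with integers $t_j$ and with $y$ in a fixed finite subset of $S_\ell$. When $\ell(x)$ is large, $t_1\ge0$ and so $x\in S_\ell$.

Since $S_\ell\ne L$, there is thus a point $y^*\notin S_\ell$ with $\ell(y^*)$ maximal. For any $x\notin H$, the translate $S_\ell+x-y^*$ omits $x$ and contains $\{\ell>\ell(x)\}\supseteq H$. □

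**LEMMA 5.** *Let $C$ be an oriented cycle. Then $d+e\in U$ for distinct $d,e\in C$, and $td\in U$ for $d\in C$ and $1\le t\le q_d$.*

**PROOF.** Extend $C\setminus\{e\}$ to a basis, and let $\ell$ be a coordinate for $d$ with $\ell(d)>0$. By (2), $\ell(e)<0$. The half-space $\{\ell>\ell(e)\}$ contains $0$ and $d+e$ but not $e$, so $d+e\in U$ by Lemma 2.

Let $G$ be the lattice generated by $C\setminus\{d\}$, which is attainable. Every integer relation on $C$ is an integer multiple of (2), so $sd\in G$ exactly when $q_d$ divides $s$. The attainable sets $G+\{td,(t+1)d,\dots,q_d\,d\}$ and $\{0,d,\dots,td\}$ therefore intersect in $\{0,td\}$. □

**LEMMA 6.** *If $U=L$, then $P$ is vacuous.*

**PROOF.** Write $\chi_S$ for the zero–one indicator of $S$. Let $\ell_1,\dots,\ell_r$ be coordinates for a basis whose first move is $d$, with $\ell_1(d)>0$. Let $W$ be the linear space $P\cap(-P)$, and let $V$ be the closure of $\{\Delta_df:f\in W\}$.

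By Lemma 4, $\{\ell_1\ne s\}$ is attainable. Applying $T_{d,-1}$ gives $-\chi_{\{\ell_1=s\}}\in P$. Taking positive combinations, adding constants, and passing to limits shows that every function of $\ell_1$ is in $P$, and hence in $W$. Every function of $\ell_1$ is $\Delta_d$ of another such function, so $\chi_{\{\ell_1\ne0\}}\in V$.

Next let $H=\{\ell_j\ge1\}$ or $H=\{\ell_j\le-1\}$ with $j>1$, so that $H+d=H$. Let $\rho(x)$ be the least integer $t\ge0$ with $\ell_1(x+td)\ge s$. The sets $H\cup\{\ell_1\ge s\}$ and $H^c\cup\{\ell_1\ge s\}$ are attainable. Iterating $T_{d,-1}$ on the corresponding functions $\iota$ gives, in the limit, $-\rho\chi_{H^c}\in P$ and $-\rho\chi_H\in P$. Their sum $-\rho$ is in $W$, so each is in $W$. Since
$$\Delta_d(-\rho\chi_H)=\chi_H\,\chi_{\{\ell_1<s\}},$$
letting $s\to\infty$ gives $\chi_H\in V$.

It follows that $\psi=-\sum_j\chi_{\{\ell_j\ne0\}}\in V$. For $f\in W$ we have $(1+\Delta_df)^+=T_{d,1}f-f\in P$. Taking limits gives $\chi_{\{0\}}=(1+\psi)^+\in P$. Translates of this function and the constants generate all functions as a closed convex cone. □

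**Completion of the proof.** For $d,e\in\pm D$ with $d\ne\pm e$, write $d\sim e$ if $d+e\in U$. We claim that

$$d\sim e,\quad d\sim e',\quad e\ne\pm e'\quad\Longrightarrow\quad e\sim e'. \tag{A1}$$

Lemma 3 with $w=d$ gives $d+e+e'\in U$. A second application, with $w=d+e$ and the steps $-d$ and $e'$, gives $e+e'\in U$.

Call two distinct moves $d,e$ *linked* if $d\sim e$ or $d\sim-e$, and *doubly linked* if both hold. By (A1), the moves fall into classes such that two moves are linked exactly when they are in the same class. By Lemma 5, each cycle lies within one class.

*Case 1: There is more than one class.* Let $D'$ be one class and $D''$ the remaining moves. Every linear relation among the moves is a combination of cycle relations, so $L=L'\oplus L''$. For $d\in D'$ and $e\in D''$, Lemma 2 gives $\Delta_d\Delta_ef\le0$ and $\Delta_d\Delta_{-e}f\le0$ for all $f\in P$. Hence $\Delta_d\Delta_ef=0$, and $P$ implies separability.

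*Case 2: There is one class, with at least two moves, and no pair is doubly linked.* Fix a move $d_0$ and choose signs so that $d_0\sim e$ for all other moves $e$. By (A1), $d\sim e$ for all distinct $d,e\in D$, and so $d-e\notin U$. Lemma 2 gives $\Delta_d\Delta_ef\ge0$ for all $f\in P$. By Lemma 5, these signs orient every cycle.

Suppose there are a cycle $C$ and a move $e\notin C$. By (2), $0=\Delta_0\Delta_ef$ is a sum of translates of the nonnegative functions $\Delta_d\Delta_ef$, with every $d\in C$ appearing. These functions therefore vanish. Thus $f(0)+f(d+e)\le f(d)+f(e)$ holds on $P$ and on $\bar P$. It fails for $\iota_{\{0,d+e\}}$, contradicting $d\sim e$. So $D$ is independent or is an oriented cycle, and $P$ implies a property of type 3.

*Case 3: There is only one move, or there is one class and some pair is doubly linked.* If $d,e$ are doubly linked and $e'$ is a third move, signed so that $d\sim e'$, then (A1) shows that $e',e$ are doubly linked. Replacing one member at a time shows that every pair is doubly linked. Thus $d+e\in U$ for all distinct $d,e\in\pm D$, and Lemma 3 now holds for $w=0$ as well.

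Let $m_d=\sup\{m:d,2d,\dots,md\in U\}$, and define $B$ from these weights as in §3.2. We have $B\subseteq U$, by induction on $\sum_d|t_d|$. A combination with at most one nonzero coefficient is in $U$ by the definition of $m_d$. For any other combination, move each of two nonzero coefficients separately one step toward zero, and apply Lemma 3 to the two resulting points.

Suppose $d$ lies on a cycle $C$, which we orient, and $m_d$ is finite. By Lemma 5, $m_e\ge q_e$ for all $e\in C$. Hence
$$(m_d+1)d=(m_d+1-q_d)d-\sum_{e\in C\setminus\{d\}}q_e\,e\in B\subseteq U,$$
a contradiction. So all moves on cycles have infinite weight.

If every weight is infinite, then $U=L$ and $P$ is vacuous by Lemma 6. Otherwise take $d\in\pm D$ with finite weight $m_d$, and let $u=m_d\,d+\sum_{e\ne\pm d}t_e\,e$ with $|t_e|\le m_e$. Suppose $u+d\in U$. If some $t_e\ne0$, let $e'=\pm e$ move it toward zero. Then $u+e'\in B\subseteq U$, so Lemma 3 gives $u+e'+d\in U$. Repeating this step gives $(m_d+1)d\in U$, which is false. Hence $u+d\notin U$, and Lemma 2 gives $\Delta_u\Delta_df\le0$ for all $f\in P$. Thus $P$ implies a property of type 4. □

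### PROOF OF PROPOSITION 4

We now impose the inequalities of §3.2 at every $x\in\mathbb Z^n$. The proof of Proposition 1 is unaffected.

**Step 1: The properties of $h$.** The difference $\Delta_u\Delta_wh(x)$ is a sum of $n$ terms, the $i$th depending only on $x_i$. That term vanishes for large $x_i$. It vanishes identically if $u_iw_i=0$. Otherwise it is nonzero somewhere and has the sign of $-u_iw_i$ wherever it is nonzero. Therefore

$$\Delta_u\Delta_wh\le0\text{ on }\mathbb Z^n\quad\Longleftrightarrow\quad u_iw_i\ge0\text{ for all }i. \tag{A2}$$

Since the system is connected, $h$ has no property of type 2.

By (A2), $\Delta_d\Delta_eh\ge0$ for all distinct moves exactly when their signs are as in (S). Under (S), two moves affecting a common product have coefficients of the same sign in any linear relation, with one zero only if both are. By connectedness, $D$ is then independent or an oriented cycle. So $h$ has a property of type 3 exactly when (S) holds.

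Again by (A2), $h$ is diagonally dominant with weights $m$ exactly when
$$m_d|d_i|\ge\sum_{e\ne d,\ e_i\ne0}m_e|e_i|\quad\text{whenever }m_d<\infty\text{ and }d_i\ne0.$$
Condition (W) implies this. Conversely, suppose it holds and $e$ shares product $i$ with a move $d$ of finite weight. Then $m_e$ is finite, and the inequalities for $d$ and $e$ force $m_d|d_i|=m_e|e_i|$ and exclude a third move affecting $i$. By connectedness all weights are finite, so there are no cycles and (W) holds.

Part (a) now follows from Proposition 1. From here on, assume that (S) and (W) both fail.

**Step 2: A tree that computes $\varphi$.** Let $\mathcal G$ be the smallest family that contains the functions $t\,h(\cdot+y)$, for $t>0$ and $y\in\mathbb Z^n$, and is closed under averages of two functions and under $T_{d,c}$ for $d\in D$. By induction, $\mathcal G$ is closed under translations and positive multiples, and hence under sums.

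Restrict these functions to $L$, add constants, and take the closure. The result is a stable property. It implies no single-point inequality, because $h$ is maximized only at $0$. By Step 1 it implies no property of types 2–4. By Proposition 2 it is vacuous.

The restrictions to $F$ of the members of $\mathcal G$, plus constants, thus form a dense convex subset of $\mathbb R^F$. Such a set is all of $\mathbb R^F$. So some $f^*\in\mathcal G$ equals $\varphi$ plus a constant on $F$.

The function $f^*$ is computed by a finite binary tree. Each leaf starts with a function $t\,h(\cdot+y)$, and each other node starts with the average of its children's outputs. Every node then applies a finite, possibly empty, list of operators $T_{d,c}$. Using $f=(f+f)/2$, we may assume that all leaves have the same depth $J$. Let $\Lambda$ bound $|\Delta_{\mathbf 1_i}f|$ for all $i$ and all initial leaf functions $f$. Averages, translations, and the operators $T_{d,c}$ preserve this bound.

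**Step 3: Replacing the tree by a sequence.** Number the leaves $0,\dots,2^J-1$ from left to right, and give each node the number of its leftmost leaf. The node numbered $s$ at height $j+1$ then has children $s$ and $s+2^j$.

Choose $\gamma\in\mathbb R^n$ with positive entries and $\gamma\cdot d\ne0$ for all $d\in D$. Choose $M$ so that $M\gamma_i>2\Lambda$ for all $i$, and
$$M|\gamma\cdot d|>|c|+\Lambda\|d\|_1\quad\text{for every }T_{d,c}\text{ in the tree.} \tag{A3}$$
Let $r$ be $\max_{x\in F}\|x\|_\infty$ plus the sum of $\|d\|_\infty$ over all operators in the tree. Fix an integer $N>2r$, and let $\mathbf 1=(1,\dots,1)$.

Say that $g$ *stores* $f$ at site $s$ and height $j$ if
$$g(sN\mathbf 1+y)=f(y)-M(s+\theta_j)\,\gamma\cdot y+\text{constant},\qquad\theta_j=(2^j-1)/2,$$
for all $y$ in a cube centered at the origin. The radius of the cube starts at $r$ and falls by $\|d\|_\infty$ with each operator $T_{d,c}$ executed below, so the cube always contains $F$.

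Given any translates of the initial leaf functions, there is a function $g(x)=\sum_ig_i(x_i)$, with each $g_i$ concave, that stores them at their sites at height $0$. Indeed, the prescribed increments of $g_i$ are nonincreasing within each site. They fall from one site to the next because $M\gamma_i>2\Lambda$, so they extend to a nonincreasing sequence.

We process the tree one height at a time. To execute $T_{d,c}$ at node $s$ of height $j$, apply $T_{d,c'}$ to the whole function, where
$$c'=c+M(s+\theta_j)\,\gamma\cdot d.$$
At site $s$ this replaces the stored function $f$ by $T_{d,c}f$. At another site $s'$ of that height, storing $f'$, the gain from making the move is
$$c+\Delta_df'(y)+M(s-s')\,\gamma\cdot d.$$
By (A3), this has the sign of $(s-s')\gamma\cdot d$. So $f'$ is either unchanged or replaced by $f'(\cdot+d)$, and which occurs does not depend on $f'$.

Once all operators at height $j<J$ have been executed, replace the current function $g'$ by $\tfrac12[g'(x)+g'(x+2^jN\mathbf 1)]$. Since $\theta_{j+1}=\theta_j+2^j/2$, this stores at each node of height $j+1$ the average of the functions stored at its children.

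The unwanted translations are known in advance, and translation commutes with all our operations. We therefore translate each initial leaf function by the negative of the total translation that the leaf and its ancestors will undergo. At every stage, each site then stores its intended function, translated by the negative of the translations still to come. Two siblings have the same translations still to come when they are averaged. At the end, site $0$ stores $f^*$.

**Step 4: The instance.** Replace each averaging operator by its translate $g'\mapsto\tfrac12[g'(x)+g'(x-2^jN\mathbf 1)]$, which is an expectation over a nonnegative demand. This only translates the final function. For some $p$, its value at $p+x$ is $\varphi(x)$ plus an affine term for $x\in F$.

Computing these values requires $g$ and the intermediate functions at only finitely many states. Translating $g$ and $p$ together, we may assume that all those states lie in a box $Q=\{1,\dots,\bar q\}^n$. On this box $h$ is linear.

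Take $A_1=A_2=\{0\}$ with zero action rewards, so that $v_1=h$. Give $\tilde z_2$ independent components with
$$\Pr(\tilde z_{2,i}=t)=\eta\,\frac{2g_i(t)-g_i(t-1)-g_i(t+1)}{\alpha_i+\beta_i},\qquad1\le t\le\bar q,$$
and put the remaining probability at $0$. These are probability distributions for small $\eta>0$. Comparing second differences shows that $v_2$ equals $\delta\eta g$ plus an affine function on $Q$.

Each further period executes one operator. Suppose $v_{k-1}=\varepsilon'g'+\lambda'$ at the required states, with $\varepsilon'>0$ and $\lambda'$ affine. Set $c_k(0)=0$. For an average, take $A_k=\{0\}$ and let $\tilde z_k$ equal $0$ or $2^jN\mathbf 1$ with equal probability. For $T_{d,c'}$, take $A_k=\{0,d\}$, $\tilde z_k=0$, and
$$c_k(d)=\delta(\varepsilon'c'-\Delta_d\lambda').$$
In either case, at the required states $v_k$ equals $\delta\varepsilon'$ times the transformed function, plus an affine function. This proves the first assertion of (b).

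For the second, choose $\varphi$ on $F\cup(F+d)$ with $\Delta_d\varphi=1$ on $R$ and $\Delta_d\varphi=-1$ on $F\setminus R$. This can be done along each progression with step $d$. Apply the first assertion to this larger set. Then add one period with no demand, actions $\{0,d\}$, and rewards $c(0)=0$ and $c(d)=-\delta\Delta_d\lambda$. The gain from choosing $d$ at $p+x$ is $\delta\varepsilon\Delta_d\varphi(x)$. □

### PROOF OF PROPOSITION 5

Let $\mathcal S$ be the smallest family of polytopes that contains the singletons and is closed under nonempty intersections and under adding segments parallel to moves. By induction, each member is the set of maximizers of a function in $P$, and $\mathcal S$ is invariant under translations and positive dilations.

Call a subspace *constructible* if it is a translate of the affine hull of a member of $\mathcal S$. If $V$ is constructible, so is $V+\mathbb Rd$ for every move $d$. Constructible subspaces are also closed under intersection, as we see by translating two polytopes to share a relative interior point. We will show that the constructible lines are dense.

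For distinct moves $d,e$, let
$$R(d,e)=\{t\ne0:\mathbb R(d+te)\text{ is constructible}\}.$$
Then $R(e,d)$ consists of the reciprocals of the elements of $R(d,e)$. Let $C$ be a cycle through $d$ and $e$, with real coefficients $q$ in its linear relation. Intersecting $\operatorname{span}(C\setminus\{d,e\})$ with $\operatorname{span}(d,e)$ gives $q_e/q_d\in R(d,e)$. So all these sets are nonempty.

We claim that for distinct moves $d,e,b$,
$$R(d,e)\,R(e,b)\subseteq R(d,b). \tag{A4}$$
Let $t\in R(d,e)$ and $s\in R(e,b)$, and first suppose the three moves are independent. The constructible planes $\operatorname{span}(d+te,b)$ and $\operatorname{span}(e+sb,d)$ meet in $\mathbb R(d+te+tsb)$. Adding $\mathbb Re$ and intersecting with $\operatorname{span}(d,b)$ gives $ts\in R(d,b)$. If the three moves lie in a plane, use $n\ge3$ to choose a move $b'$ outside it, and take $r\in R(e,b')$. The independent case gives in turn $tr\in R(d,b')$, $s/r\in R(b',b)$, and $ts\in R(d,b)$.

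Suppose every $R(d,e)$ is a singleton. By (A4), we can rescale the moves by nonzero numbers so that all these sets equal $\{1\}$. The moves in each cycle then sum to zero. Since $D$ is irreducible and not a cycle, there are distinct intersecting cycles $C$ and $C'$. The difference of their relations is positive on $C\setminus C'$, negative on $C'\setminus C$, and zero elsewhere.

Among nonzero relations with these weak signs, choose one of minimal support. Its support is a cycle, since otherwise we could shrink it, keeping the signs, by subtracting a multiple of a cycle relation. Its nonzero coefficients are therefore equal, so its support lies in $C\setminus C'$ or in $C'\setminus C$. This is impossible, because proper subsets of cycles are independent.

Hence some $R(d,e)$ has at least two elements. Take a cycle $C$ through $d$ and $e$. It contains a third move $b$, because no two moves are parallel. Rescale so that the moves of $C$ sum to zero. The six sets $R$ associated with $d,e,b$ all contain $1$. By (A4), they coincide and form a multiplicative group $G\ne\{1\}$.

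Let $t\in G\setminus\{1\}$ and $V=\operatorname{span}(C\setminus\{d,e,b\})$. Since $d+e+b\in V$, and $V$ meets $\operatorname{span}(b,e)$ only at $0$,
$$\big(V+\mathbb R(d+te)\big)\cap\operatorname{span}(b,e)=\mathbb R\big(b+(1-t)e\big).$$
Thus $1-t\in G$. Applying this also to $1/t$ gives $-t=(1-t)/(1-1/t)\in G$, so $-1\in G$. Consequently $1+s\in G$ for all $s\in G\setminus\{-1\}$. So $G$ contains the positive integers, and hence all nonzero rationals. By (A4), every set $R(\cdot,\cdot)$ is dense in $\mathbb R$.

In the coordinates of a basis $b_1,\dots,b_n$ of moves, the hyperplanes $x_j=t_jx_1$ are constructible for $t_j\in R(b_1,b_j)$, $j\ge2$. Their intersections form a dense set of lines. Given independent $u$ and $w$, we can therefore find a segment $[0,y]\in\mathcal S$ with $y$ arbitrarily close to $u+w$. Adding a small parallelepiped centered at the origin, with edges along the basis, gives a member of $\mathcal S$ that contains $0$ and $u+w$ but not $u$. A function $f\in P$ with this set of maximizers has $\Delta_u\Delta_wf(0)>0$. Applying the result to $u$ and $-w$ and translating gives the opposite sign. □
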